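# HOW FAST THE ACTIVE SET TOLERANCE MAY SHRINK IN STRONGLY CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active set SQP methods build the subproblem from constraints whose slack is below a tolerance $\epsilon_k$. The SQP-filter method of Su, Yuan and An halves this tolerance at every iteration. For every nonincreasing tolerance sequence we determine, up to absolute constant factors in the problem scale and in the error, what deterministic methods with feasible iterates can guarantee on strongly convex programs. Guarantees must be independent of the numbers of variables and constraints, and subproblems are solved exactly. An iteration bound for exact solution exists at every problem scale if and only if $\sup_k k^2\epsilon_k=\infty$. Otherwise, at large scales, the best possible distance to the solution after $N$ iterations has order $N^{-1/2}$. One parameter-free algorithm attains both bounds. The usual ratio test does not: it guarantees uniform convergence at every scale only if $\sum_k\epsilon_k^{2/3}=\infty$.

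*Key words and phrases.* Active set, sequential quadratic programming, ratio test, lower bound, finite termination.

## 1. Introduction

We study the problem

$$(P)\qquad \min\ f(x)\quad\text{s.t.}\quad c_i(x)\ge 0,\ \ i=1,\dots,m,$$

where $x\in R^n$ and both $n$ and $m$ may be very large.

To keep the subproblems of sequential quadratic programming (SQP) small, one can restrict them to nearly active constraints. Liu [5] and Su, Yuan and An [9] use the working set $W_k=\{i: c_i(x_k)\le\lambda_k^{(i)}+\epsilon_k\}$, where $\lambda_k$ is the multiplier of the preceding subproblem. They solve

$$\min\ \nabla f(x_k)^Td+\tfrac12 d^TB_kd\quad\text{s.t.}\quad c_i(x_k)+\nabla c_i(x_k)^Td\ge0,\ \ i\in W_k, \tag{1}$$

and shorten the step by a ratio test on the omitted constraints. Their identification result [9, Lemma 4.6] requires $\epsilon_k\to0$, and Algorithm A of [9] takes $\epsilon_{k+1}=\epsilon_k/2$. The analysis in [9] is asymptotic. We ask how far it can be strengthened to a rate, by changing the tolerances, the algorithm, or both.

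The closest earlier result is due to Johnson and Guestrin [2]. Their method Blitz also combines a reduced problem with a ratio test. On strongly convex problems, a step with tolerance $\epsilon$ reduces the optimality gap $\Delta$ by a multiple of $(\epsilon^2\Delta^2)^{1/3}$, so $\sum\epsilon_k^{2/3}=\infty$ suffices for termination. Their later method [3] selects constraints from capsule-shaped regions. These results are upper bounds. For the related oracle that minimizes a function over a ball of fixed radius $r$, Carmon et al. [1] proved that about $r^{-2/3}$ calls are necessary and sufficient, up to logarithms. Richtárik and Li [8] analyze the plain ball iteration with variable radii. We know of no earlier lower bound that follows a shrinking tolerance.

A shrinking tolerance changes the problem, because a constraint that has not yet been seen must have had a large slack at all the early iterates. The quantity that accounts for this is

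$$\rho_N=\max\Big\{\Lambda_N^{3/2},\ \max_{0\le k<N}(k+1)\sqrt{\epsilon_0\epsilon_k}\Big\},\qquad\text{where}\quad \Lambda_N=\sum_{k=0}^{N-1}\epsilon_k^{2/3}. \tag{2}$$

Let $f$ be $\mu$-strongly convex, let the constraints be concave and normalized, and let $x_0$ be feasible with $\|\nabla f(x_0)\|\le\mu D$. For nonincreasing tolerances and exactly solved subproblems we prove the following.

- One algorithm finds the exact solution within $N$ iterations whenever $\rho_N\ge6D$. Its distance to the solution is always $O(\min\{D,\ D^2/(\epsilon_0\sqrt N)\})$ (Theorem 4.1).
- If $\rho_N\le D/30$, no deterministic method with feasible iterates and these tolerances improves that distance by more than a constant factor (Theorem 4.5). In this range the tolerances $\epsilon_1,\epsilon_2,\dots$ have no effect on the order of the best error.
- The worst-case distance for Algorithm A is at least $(D^{2/3}-2\Lambda_N)_+^{3/2}$ (Theorem 4.7). So the bound of [2] is tight in order for the usual ratio test, but that test is not optimal.

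The main result is the lower bound for all methods. Its proof uses the resisting oracle technique of Nemirovsky and Yudin [6], and $N^{-1/2}$ is the classical rate for distances in nonsmooth strongly convex minimization. What is new is a family of polyhedra on which this rate persists up to the threshold (2). The algorithm alternates the step of [2, 5, 9] with a ratio test from a fixed point, an idea of Veinott [10] that also underlies radial methods [7].

Section 2 defines the class of methods, and Section 3 gives the algorithm. The bounds are proved in Section 4 and evaluated for particular tolerances in Section 5.

## 2. The notion of a feasible active set method

Norms are Euclidean. The tolerances $\epsilon_0\ge\epsilon_1\ge\cdots>0$ are fixed in advance, and

$$I(x,\epsilon)=\{i: c_i(x)\le\epsilon\}.$$

**Assumptions.**

**A1.** The function $f$ is differentiable and $\mu$-strongly convex on $R^n$.

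**A2.** Each $c_i$ is concave and differentiable, and $\|\nabla c_i(x)\|\le1$ whenever $c_i(x)=0$.

**A3.** The point $x_0$ is feasible and $\|\nabla f(x_0)\|\le\mu D$.

The bound in A2 fixes the unit in which tolerances are measured. Dividing $f$ by $\mu$, we take $\mu=1$. The solution of (P) is denoted by $x^*$.

**Definition 2.1.** A *feasible active set method* is a deterministic procedure that knows $f$, $x_0$, $m$, $D$ and the tolerances. In iteration $k=0,1,\dots$ it does three things.

(a) It receives the functions $c_i$ for $i\in I(x_k,\epsilon_k)$.

(b) It makes at most $T$ *probes*. A probe names two points and returns the restrictions of all $m$ constraints to the line through them.

(c) It names a feasible iterate $x_{k+1}$ and an answer $\bar x_{k+1}\in R^n$.

The constant $T$ depends only on the method. Memory and computation are unrestricted.

A ratio test is one probe. Let $E_N(D)$ be the infimum over methods of the supremum of $\|\bar x_N-x^*\|$ over all problems satisfying A1–A3, for all $n$ and $m$. Let $N^*(D)$ be the least $N$ for which some method has $\bar x_N=x^*$ on all these problems, with $N^*(D)=\infty$ if there is none.

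The lower bounds use only *projection problems*. In these, $f(x)=\frac12\|x-p\|^2$ with $\|p\|=D$, the point $x_0=0$ is feasible, and the constraints are affine with linearly independent unit gradients.

By *Algorithm A* we mean the algorithm of [9] with the given tolerances, $\lambda_0=0$, the exact Hessian as $B_k$, and stopping tolerance zero. On a projection problem it minimizes $f$ subject to the constraints in $W_k$, and moves from $x_k$ toward the minimizer as far as feasibility allows. The trial point has zero violation, so the filter accepts it. An index can have $\lambda_k^{(i)}>0$ only if it belonged to $W_{k-1}$. Thus Algorithm A satisfies Definition 2.1 on projection problems.

## 3. An active set algorithm with two base points

**Algorithm B**

Step 0: Set $\bar x_0=x_0$, $W_0=I(x_0,\epsilon_0)$ and $k=0$.

Step 1: Compute $y_k=\arg\min\{f(y): c_i(y)\ge0,\ i\in W_k\}$. If $y_k$ is feasible for (P), stop and let all later iterates and answers be $y_k=x^*$.

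Step 2: Take the base point $v_k=\bar x_k$ if $k$ is even, and $v_k=x_0$ if $k$ is odd. Let $\delta_k\in[0,1]$ be the largest number for which $x_{k+1}=v_k+\delta_k(y_k-v_k)$ is feasible.

Step 3: Set $\bar x_{k+1}=x_{k+1}$ if $f(x_{k+1})\le f(\bar x_k)$, and $\bar x_{k+1}=\bar x_k$ otherwise.

Step 4: Set
$$W_{k+1}=W_0\cup I(\bar x_{k+1},\epsilon_{k+1})\cup I(x_{k+1},0)\cup\{i\in W_k: c_i(y_k)=0\}.$$
Increase $k$ by one and return to Step 1.

Since the tolerances are nonincreasing, every constraint in $W_k$ has been received by iteration $k$. So Algorithm B is a feasible active set method with $T=1$. It uses none of $D$, $\mu$ and $N$. For a quadratic program, Step 1 is subproblem (1) with the exact Hessian.

We write *Algorithm B$_0$* for the variant with $v_k=\bar x_k$ in every iteration. It uses only the usual ratio test and is essentially Blitz.

For either variant put $G_k=2(f(\bar x_k)-f(y_k))$. We have $f(y_k)\le f(x^*)$ and $2(f(x_0)-\min_{R^n}f)\le\|\nabla f(x_0)\|^2$. Together with strong convexity, these give

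$$\|\bar x_k-x^*\|^2\le G_k\le 2(f(x_0)-f(y_k))\le D^2. \tag{3}$$

The next lemma follows the argument of [2, 3].

**Lemma 3.1.** *Suppose that $y_k$ is infeasible and $I(v_k,e)\subset W_k$ for some $e>0$. Write $\delta=\delta_k$ and $H=2(f(v_k)-f(y_k))$. Then $0<\delta<1$ and*

$$G_{k+1}\le G_k-\frac{e^2(1-\delta)^2}{\delta^2},\qquad G_{k+1}\le(1-\delta)\Big(H-\frac{e^2}{\delta^2}\Big). \tag{4}$$

*Proof.* Clearly $\delta<1$. The constraints in $W_k$ hold on the whole segment $[v_k,y_k]$, so some $i\notin W_k$ has $c_i(x_{k+1})=0$. Then $c_i(v_k)>e$, which gives $\delta>0$. Also $i\in W_{k+1}$.

Let $a=\nabla c_i(x_{k+1})$. Concavity gives $a^T(v_k-x_{k+1})>e$ and $a^T(y_{k+1}-x_{k+1})\ge0$. Since $\|a\|\le1$,

$$\|v_k-y_k\|\ge\frac e\delta,\qquad \|y_{k+1}-y_k\|\ge a^T(x_{k+1}-y_k)\ge\frac{e(1-\delta)}{\delta}.$$

By convexity, $y_k$ also minimizes $f$ subject only to the constraints of $W_k$ that are active at $y_k$. The point $y_{k+1}$ satisfies these constraints, so

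$$2(f(y_{k+1})-f(y_k))\ge\|y_{k+1}-y_k\|^2\ge e^2(1-\delta)^2/\delta^2. \tag{5}$$

This proves the first inequality. Strong convexity along the segment gives

$$2(f(x_{k+1})-f(y_k))\le(1-\delta)H-\delta(1-\delta)\,e^2/\delta^2 .$$

Subtracting (5) and using $f(\bar x_{k+1})\le f(x_{k+1})$ proves the second. □

**Lemma 3.2.** *Suppose that $y_k$ is infeasible.*

(i) *If $v_k=\bar x_k$, then $G_{k+1}^{1/3}\le G_k^{1/3}-(\epsilon_k/2)^{2/3}$.*

(ii) *If $v_k=x_0$, then $\epsilon_0\le D$ and $1/G_{k+1}\ge 1/G_k+\epsilon_0^2/D^4$, with the convention $1/0=\infty$.*

*Proof.* (i) Apply (4) with $e=\epsilon_k$ and $H=G_k$. Put $\tau=1-\sqrt{1-\delta}$, so that $\delta\le2\tau$. Then

$$G_k\ge\frac{G_{k+1}}{(1-\tau)^2}+\frac{(\epsilon_k/2)^2}{\tau^2}\ge\Big(G_{k+1}^{1/3}+(\epsilon_k/2)^{2/3}\Big)^3,$$

where the last step is Hölder's inequality.

(ii) Apply (4) with $e=\epsilon_0$. Here $H\le D^2$ by (3). Put $g=G_{k+1}/D^2$ and $s=\epsilon_0^2/D^2$. The second inequality in (4) gives $s\le1$ and $g\le1-\delta$. Hence $(1-\delta)/\delta\ge g/(1-g)$, and the first inequality gives

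$$\frac{G_k}{D^2}\ge g+\frac{sg^2}{(1-g)^2}\ge g+\frac{sg^2}{1-sg}=\frac{g}{1-sg}.$$

Taking reciprocals completes the proof. □

Part (i) is the estimate of [2], up to the constant. Part (ii) is a recursion of the kind known for null steps of bundle methods [4].

## 4. The worst-case convergence properties

**Theorem 4.1.** *Under A1–A3, Algorithm B satisfies, for every $N\ge1$,*

$$\|\bar x_N-x^*\|\le D\min\Big\{1,\ \frac{\sqrt2\,D}{\epsilon_0\sqrt N}\Big\}.$$

*If $\rho_N\ge6D$, then $\bar x_N=x^*$.*

*Proof.* We may assume that $y_0,\dots,y_{N-1}$ are infeasible, since otherwise $\bar x_N=x^*$. Lemma 3.2(ii) applies at $k=0$ and at every odd $k<N$. Therefore

$$G_j\le\frac{D^4}{\epsilon_0^2(1+\lfloor j/2\rfloor)},\qquad 0\le j\le N, \tag{6}$$

where the case $j=0$ follows from (3) and $\epsilon_0\le D$. The error bound follows from (3) and (6).

It remains to show that $\rho_N<6D$. Sum Lemma 3.2(i) over the even $k<N$, and use that $G_k$ and $\epsilon_k$ are nonincreasing. This gives $\Lambda_N/2\le(2D)^{2/3}$, that is, $\Lambda_N^{3/2}\le4\sqrt2D$.

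Now fix $k<N$ and let $q=\lfloor k/4\rfloor$. The $q+1$ iterations $2q,2q+2,\dots,4q$ have tolerances at least $\epsilon_k$. By Lemma 3.2(i) and (6),

$$(q+1)^3\,\frac{\epsilon_k^2}{4}\le G_{2q}\le\frac{D^4}{\epsilon_0^2(q+1)}.$$

Since $k+1\le4(q+1)$, we get $(k+1)\sqrt{\epsilon_0\epsilon_k}\le4\sqrt2D$. Thus $\rho_N\le4\sqrt2D<6D$. □

Both lower bounds come from one family of projection problems in $R^{m+1}$. Its data are a vector $\gamma\in R^{m+1}$ with positive entries, numbers $0=\theta_0\le\theta_1\le\dots\le\theta_m<1$, and weights $\omega_1,\dots,\omega_m\in[0,1]$. For $1\le j\le m$ define

$$u_j(x)=\gamma_j\theta_j-x^{(j)},\qquad \sigma_j=\sum_{i<j}\omega_iu_i,\qquad \tilde c_j=u_j+\sigma_j,\qquad c_j=\frac{\tilde c_j}{\|\nabla\tilde c_j\|}.$$

The problem is

$$\min\ \tfrac12\|x-\gamma\|^2\quad\text{s.t.}\quad c_j(x)\ge0,\ \ j=1,\dots,m. \tag{7}$$

The point $x_0=0$ is feasible. The gradients form a triangular system, so they are linearly independent, and $\|\nabla\tilde c_j\|^2=1+\sum_{i<j}\omega_i^2$.

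Put $\ell_i=\gamma_i(1-\theta_i)$ for $1\le i\le m$. Define nested subspaces by $F_{-1}=\{0\}$ and

$$F_k=\{x:\ x^{(i)}/\gamma_i\text{ has the same value for all } i>k\},\qquad 0\le k\le m.$$

Then $\gamma\in F_0$ and $\nabla c_j\in F_j$.

**Lemma 4.2.** *Suppose that $\omega_i/\ell_i$ is nondecreasing in $i$. For $0\le k\le m$, the minimizer of the objective of (7) subject to its first $k$ constraints is*

$$y^{[k]}=(\gamma_1\theta_1,\dots,\gamma_k\theta_k,\gamma_{k+1},\dots,\gamma_{m+1}).$$

*In particular, $x^*=y^{[m]}$.*

*Proof.* The first $k$ constraints are active at $y^{[k]}$. Multipliers $\pi_i$ for the functions $\tilde c_i$ must satisfy

$$\pi_i+\omega_i\Pi_{i+1}=\ell_i\quad(i\le k),\qquad \Pi_i=\sum_{j=i}^k\pi_j .$$

These equations determine $\pi_k,\dots,\pi_1$ in turn. With $\kappa_i=\omega_i/\ell_i$ they give

$$\pi_i=\ell_i(1-\kappa_i\Pi_{i+1}),\qquad 1-\kappa_i\Pi_i=(1-\omega_i)(1-\kappa_i\Pi_{i+1}).$$

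Suppose that $\Pi_{i+1}\ge0$ and $\kappa_i\Pi_{i+1}\le1$, as is true for $i=k$. Then $\pi_i\ge0$ and $\Pi_i\ge0$. If $i>1$, then also $\kappa_{i-1}\Pi_i\le\kappa_i\Pi_i\le1$. By downward induction all multipliers are nonnegative, so the KKT conditions hold. □

To describe the slacks, put

$$\Gamma_{ij}=\gamma_j+\sum_{l=i}^{j-1}\omega_l\gamma_l\quad(1\le i\le j),\qquad S_{kj}=\sum_{i=k+1}^{j}\Gamma_{ij}(\theta_i-\theta_{i-1})\quad(0\le k<j).$$

**Lemma 4.3.** *We have $\tilde c_j(0)=S_{0j}$. If $1\le k<j\le m$ and $x^{(i)}=t\gamma_i$ for all $i\ge k$, then*

$$\tilde c_j(x)=\Big(1-\frac{\Gamma_{kj}}{\gamma_k}\Big)\sigma_k(x)+\frac{\Gamma_{kj}}{\gamma_k}\,\tilde c_k(x)+S_{kj}. \tag{8}$$

*If moreover $\omega_l\gamma_l\le\gamma_l-\gamma_{l+1}$ for all $l<m$, then $\tilde c_j(x)\ge S_{kj}$ for $0\le k<j\le m$ and every feasible $x\in F_{k-1}$.*

*Proof.* For $l\ge k$ we have $u_l(x)=\gamma_l\big[(\theta_k-t)+\sum_{i=k+1}^l(\theta_i-\theta_{i-1})\big]$. Collecting terms gives

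$$\tilde c_j(x)=\sigma_k(x)+\Gamma_{kj}(\theta_k-t)+S_{kj}.$$

Since $\gamma_k(\theta_k-t)=\tilde c_k(x)-\sigma_k(x)$, this is (8). The same computation gives $\tilde c_j(0)=S_{0j}$.

The additional hypothesis gives $\Gamma_{kj}\le\gamma_k$. Also $\sigma_1=0$ and

$$\sigma_{i+1}=(1-\omega_i)\sigma_i+\omega_i\tilde c_i, \tag{9}$$

so $\sigma_k\ge0$ at feasible points. The last assertion now follows from (8). □

**Lemma 4.4.** *Let $1\le N\le m$, and suppose that problem (7), with solution $x^*$, satisfies*

$$I(x,\epsilon_k)\subset\{1,\dots,k\}\quad\text{for } 0\le k<N\text{ and every feasible }x\in F_{k-1}. \tag{10}$$

*Then for every feasible active set method there is a projection problem with $D=\|\gamma\|$ on which the distance from $\bar x_N$ to the solution is at least $\operatorname{dist}(x^*,F_{N-1})$.*

*Proof.* Let $n=m+1+(2T+2)N$. For a linear isometry $V:R^{m+1}\to R^n$, consider the problem

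$$\min\ \tfrac12\|x-V\gamma\|^2\quad\text{s.t.}\quad c_j(V^Tx)\ge0,\ \ j=1,\dots,m.$$

Its solution is $Vx^*$. We construct $V$ while the method runs, so that it is defined on $F_k$ during iteration $k$.

Start with any isometry on $F_0$, which fixes the objective. After iteration $k$, extend $V$ to $F_{k+1}$, or to the whole space if $k=N-1$. In doing so, send the new directions orthogonal to $F_k$ to directions orthogonal to $VF_k$ and to all points named so far. The value of $n$ leaves room for this.

A point $v$ named in iteration $k$ is then orthogonal to $V(F_k^\perp)$. Hence $V^Tv$ lies in $F_k$ and is determined by the part of $V$ already defined. So every probe can be answered consistently with the final problem.

In particular, $V^Tx_k$ is a feasible point of (7) in $F_{k-1}$. By (10), only constraints $j\le k$ must be handed over in iteration $k$, and their gradients $V\nabla c_j$ are already defined. Finally, $V^T\bar x_N\in F_{N-1}$ and $\|\bar x_N-Vx^*\|\ge\|V^T\bar x_N-x^*\|$. □

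We now prove the main result. The example begins with mutually orthogonal constraints. Only about $(D/\epsilon_0)^2$ of these fit, because each needs slack greater than $\epsilon_0$ at $x_0$. The later constraints have positive weights $\omega_i$, through which they inherit slack at the early iterates from their predecessors.

**Theorem 4.5.** *Suppose that $\rho_N\le D/30$. For every feasible active set method there is a projection problem on which*

$$\|\bar x_N-x^*\|\ge\frac D{16}\min\Big\{1,\ \frac{D}{30\,\epsilon_0\sqrt N}\Big\}.$$

*Proof.* Rescale lengths so that $D=30$. Put $e_i=\epsilon_{i-1}$ for $1\le i\le N$, and $e_i=0$ for $i>N$. The hypothesis says that

$$\sum_i e_i^{2/3}\le1,\qquad i^2e_1e_i\le1\ \text{ for all } i. \tag{11}$$

Let $J=\lceil e_1^{-2}\rceil$ and $b=J^{-1/2}$. Since $e_1\le1$, we have $e_1/2\le b\le e_1$. Let $N'=\max\{N,J\}$ and $m=2N'$.

*The data.* Put $\omega_i=0$ for $i<J$. For $1\le i\le J$ put

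$$\gamma_i=10\max\{b,e_i^{1/3}\},\qquad \theta_i-\theta_{i-1}=\frac14\Big(e_i^{2/3}+\frac{e_i-e_{i+1}}{e_1}\Big).$$

By (11), $\theta_J\le1/2$. Also $Je_J^{2/3}\le1$, so $\gamma_J=10b$. Let $M=J\ell_J$, and note that $M\ge5/b$. For $J\le i\le m$ put

$$\omega_i=\frac3{4(i+1)},\qquad \gamma_i=\gamma_J\prod_{l=J}^{i-1}(1-\omega_l),\qquad \theta_i=1-\frac{M}{i\gamma_i}.$$

The two definitions agree at $i=J$. For $i\ge J$ we have $\ell_i=M/i$, and for $J\le i<m$,

$$\gamma_{i+1}(\theta_{i+1}-\theta_i)=(1-\omega_i)\frac Mi-\frac M{i+1}=\frac{M}{4i(i+1)}. \tag{12}$$

Thus the $\theta_i$ are nondecreasing and less than one.

By (11), $\sum_{i<J}\gamma_i^2\le100(Jb^2+1)=200$. For $i\ge J$,

$$i\gamma_i^2-(i+1)(1-\omega_i)^2\gamma_i^2=\frac{i/2-1/16}{i+1}\,\gamma_i^2\ge\frac{\gamma_i^2}5 .$$

Summing gives $\sum_{i=J}^m\gamma_i^2\le5J\gamma_J^2=500$. So we can choose $\gamma_{m+1}$ with $\gamma_{m+1}^2\ge200$ and $\|\gamma\|=30$.

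The ratio $\omega_i/\ell_i$ is zero for $i<J$ and equals $3i/(4M(i+1))$ afterwards, so Lemma 4.2 applies. We also have $\omega_l\gamma_l\le\gamma_l-\gamma_{l+1}$ for $l<m$, with equality for $l\ge J$, so all of Lemma 4.3 applies. Finally,

$$\|\nabla\tilde c_j\|^2\le1+\tfrac9{16}\sum_{i\ge2}i^{-2}<(6/5)^2. \tag{13}$$

*The later constraints stay hidden.* We claim that $S_{kj}\ge\frac54e_{k+1}$ for $0\le k<j\le m$.

Case I: $k\ge J$. Here $\Gamma_{k+1,j}=\gamma_{k+1}$. Keeping the first term of $S_{kj}$ and using (12) and (11), we get

$$S_{kj}\ge\frac M{4k(k+1)}\ge\frac5{4e_1(k+1)^2}\ge\frac54e_{k+1}.$$

Case II: $k<J$. Let $q=\min\{j,J\}$. Then $\Gamma_{ij}=\gamma_q$ for $i\le q$, so

$$S_{kj}\ge\gamma_q(\theta_q-\theta_k)\ge\frac{\gamma_q}4\Big(e_q^{2/3}+\frac{e_{k+1}-e_q}{e_1}\Big)\ge\frac{10}4\Big(e_q+\frac{e_{k+1}-e_q}2\Big)\ge\frac54e_{k+1}.$$

This proves the claim. By Lemma 4.3 and (13), $c_j(x)\ge\frac{25}{24}\epsilon_k>\epsilon_k$ whenever $k<N$, $j>k$ and $x\in F_{k-1}$ is feasible. Hence (10) holds.

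*The solution is far from $F_{N-1}$.* Let $x\in F_{N-1}$ and $r=x-x^*$. For some $s$ we have $x^{(i)}=(1-s)\gamma_i$ for all $i\ge N$. By Lemma 4.2, $r^{(m+1)}=-s\gamma_{m+1}$ and $r^{(i)}=\ell_i-s\gamma_i$ for $N'\le i\le m$. Therefore

$$\ell_i=r^{(i)}-r^{(m+1)}\gamma_i/\gamma_{m+1},\qquad N'\le i\le m.$$

The triangle and Cauchy–Schwarz inequalities give

$$\Big(1+\frac{500}{200}\Big)\|r\|^2\ge\sum_{i=N'}^{2N'}\ell_i^2\ge\frac{M^2}{2N'}\ge\frac{25J}{2N'}.$$

Hence

$$\|r\|\ge\frac5{\sqrt7}\sqrt{\frac J{N'}}\ge\frac{30}{16}\min\Big\{1,\frac1{\epsilon_0\sqrt N}\Big\}.$$

Lemma 4.4 and the reverse rescaling finish the proof. □

**Remark 4.6.** A filter permits infeasible iterates, and the bound extends to them as long as the violation is controlled. Suppose that Definition 2.1 only requires $c_i(x_k)\ge-\eta_k$ for all $i$, where $\eta_k\ge0$ is a given nonincreasing sequence. Then Theorem 4.5 holds with $\epsilon_k+\eta_k$ in place of $\epsilon_k$, in both hypothesis and conclusion.

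To see this, build the example for the enlarged sequence. At an allowed point $x\in F_{k-1}$, (13) and (9) show that $\tilde c_k$ and $\sigma_k$ are at least $-\frac65\eta_k$. By (8),

$$\tilde c_j(x)\ge\tfrac54(\epsilon_k+\eta_k)-\tfrac65\eta_k>\tfrac65\epsilon_k\qquad(j>k).$$

So (10) holds at all allowed points, and the rest of the proof is unchanged.

For the usual ratio test, the second term of (2) is lost.

**Theorem 4.7.** *If $2\Lambda_N<D^{2/3}$, there is a projection problem with $N+1$ variables and $N$ constraints on which Algorithms A and B$_0$ both satisfy*

$$\|x_N-x^*\|\ge(D^{2/3}-2\Lambda_N)^{3/2}.$$

*Conversely, under A1–A3, Algorithm B$_0$ always satisfies $\|x_N-x^*\|\le(D^{2/3}-2^{-2/3}\Lambda_N)_+^{3/2}$.*

*Proof.* In Algorithm B$_0$, convexity gives $f(x_{k+1})\le f(\bar x_k)$, so $\bar x_k=x_k$ for all $k$. The upper bound follows from (3) and Lemma 3.2(i).

For the lower bound take $m=N$ and $a_i=\epsilon_{i-1}^{1/3}\Lambda_N^{-1/2}$, so that $\sum_{i=1}^Na_i^2=1$. Define

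$$\omega_1=a_1,\qquad \omega_{i+1}=\max\Big\{a_{i+1},\ \frac{\omega_i}{1+\omega_i}\Big\}.$$

The $\omega_i$ are nonincreasing and lie in $(0,1]$. Either $\omega_{i+1}=a_{i+1}$, or $\omega_i-\omega_{i+1}=\omega_i\omega_{i+1}\ge\omega_{i+1}^2$. Hence $\sum\omega_i^2\le1+\omega_1\le2$, and $\|\nabla\tilde c_j\|\le\sqrt3$.

For $1\le i\le N$ put

$$\gamma_i=D^{2/3}\Lambda_N^{1/2}\omega_i,\qquad \theta_i-\theta_{i-1}=2\epsilon_{i-1}/\gamma_i .$$

Let $\xi=2\Lambda_ND^{-2/3}<1$. Since $\gamma_i\ge D^{2/3}\epsilon_{i-1}^{1/3}$, we have $\theta_N\le\xi$. Also $\sum_{i\le N}\gamma_i^2\le\xi D^2$, so we can choose $\gamma_{N+1}\ge D\sqrt{1-\xi}$ with $\|\gamma\|=D$.

The ratio $\omega_i/\ell_i$ is proportional to $1/(1-\theta_i)$, so Lemma 4.2 applies. From $\omega_{l+1}\ge\omega_l-\omega_l^2$ we get $\omega_l\gamma_l\ge\gamma_l-\gamma_{l+1}$ for $l<N$. Thus $\Gamma_{ij}\ge\gamma_i$, and

$$S_{kj}\ge\gamma_{k+1}(\theta_{k+1}-\theta_k)=2\epsilon_k,\qquad 0\le k<j\le N.$$

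We show by induction that $x_k^{(i)}=\gamma_i\theta_{\min\{i,k\}}$ for all $i$ and all $k\le N$. This is true for $k=0$. Suppose it holds for some $k<N$. Then $u_1,\dots,u_k$ vanish at $x_k$, so the first $k$ constraints are active. For $j>k$, Lemma 4.3 gives $\tilde c_j(x_k)=S_{kj}$, and hence $c_j(x_k)\ge2\epsilon_k/\sqrt3>\epsilon_k$. No index $j>k$ belonged to an earlier working set. Therefore $W_k=\{1,\dots,k\}$ in both algorithms, and the subproblem solution is $y^{[k]}$.

Along the segment from $x_k$ to $y^{[k]}$, the first $k$ coordinates are fixed and the others equal $t\gamma_i$, with $t$ running from $\theta_k$ to $1$. For $t\le\theta_{k+1}$ all $u_j$ are nonnegative, so the point is feasible. For $t>\theta_{k+1}$ we have $\tilde c_{k+1}=u_{k+1}<0$. The ratio test therefore stops at $t=\theta_{k+1}$, which completes the induction.

Finally, $\|x_N-x^*\|=\gamma_{N+1}(1-\theta_N)\ge D(1-\xi)^{3/2}$. □

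## 5. Some tolerance sequences

**Corollary 5.1.** *For a positive nonincreasing tolerance sequence, $N^*(D)$ is finite for every $D$ if and only if*

$$\sup_k k^2\epsilon_k=\infty .$$

*If the supremum is finite, then $\rho_\infty=\sup_N\rho_N$ is finite, and for all $D\ge30\rho_\infty$ and $N\ge1$,*

$$\frac1{480}\min\Big\{D,\frac{D^2}{\epsilon_0\sqrt N}\Big\}\le E_N(D)\le\sqrt2\,\min\Big\{D,\frac{D^2}{\epsilon_0\sqrt N}\Big\}. \tag{14}$$

*Proof.* If the supremum is infinite, then $\rho_N\to\infty$ and Theorem 4.1 applies. Otherwise $\epsilon_k^{2/3}=O(k^{-4/3})$, so both terms in (2) are bounded. Theorems 4.1 and 4.5 then give (14). In particular, $N^*(D)=\infty$ for these $D$. □

**Corollary 5.2.** *Let $\epsilon_k=2^{-k}\epsilon_0$, as in [9], and let $D\ge135\epsilon_0$. For every $N$ there is a projection problem on which Algorithm A has $\|x_N-x^*\|\ge0.7D$, although $\|x_0-x^*\|\le D$. The best error among feasible active set methods obeys (14), and Algorithm B attains the upper bound there.*

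*Proof.* We have $\Lambda_N\le\epsilon_0^{2/3}/(1-2^{-2/3})<2.71\,\epsilon_0^{2/3}$ and $(k+1)2^{-k/2}\le3/2$. Hence $\rho_\infty<4.5\epsilon_0$ and $2\Lambda_N<0.21D^{2/3}$. Apply Theorem 4.7, Corollary 5.1 and Theorem 4.1. □

Now take $\epsilon_k=\epsilon_0(k+1)^{-\alpha}$. For $0\le\alpha<2$, the quantity $\rho_N$ has order $\epsilon_0N^{\max\{3/2-\alpha,\ 1-\alpha/2\}}$. The sum $\Lambda_N/\epsilon_0^{2/3}$ has order $N^{1-2\alpha/3}$, $\log N$ or $1$, according as $\alpha$ is below, at or above $3/2$.

Theorems 4.1, 4.5 and 4.7 therefore give Table 1. It lists the order of the worst-case number of iterations needed for exact solution as $K=D/\epsilon_0\to\infty$, with constants depending on $\alpha$. Algorithm B attains the middle column. The last column is also a lower bound for Algorithm A.

**Table 1**

| Tolerances | Best method, $N^*(D)$ | Usual ratio test (Algorithm B$_0$) |
|---|---|---|
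| $0\le\alpha\le1$ | $K^{2/(3-2\alpha)}$ | $K^{2/(3-2\alpha)}$ |
| $1<\alpha<3/2$ | $K^{2/(2-\alpha)}$ | $K^{2/(3-2\alpha)}$ |
| $\alpha=3/2$ | $K^4$ | $\exp\Theta(K^{2/3})$ |
| $3/2<\alpha<2$ | $K^{2/(2-\alpha)}$ | $\infty$ |
| $\alpha\ge2$, or halving | $\infty$ | $\infty$ |

The examples grow with $N$, so they restrict guarantees that are uniform in $n$ and $m$. They do not show divergence on a fixed problem. We have not located the threshold within the range $D/30<\rho_N<6D$, and we have not treated randomized methods or tolerances chosen adaptively.
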